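# A Short Proof of the Large-Pool Blocking Approximation for Virtual Base Station Pools, with Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Zhou, Gong, Niu and Xu gave a closed-form approximation for the blocking probability in a pool of $n$ heterogeneous virtual base stations (VBSs) whose computational capacity exceeds the mean load. We prove it by counting departures instead of blocked arrivals. The blocking probability becomes the conditional mean of a sample average, and no normal approximation is needed. For fixed class parameters and convergent class proportions, the absolute error tends to zero exactly when the normalized spare capacity $\alpha$ satisfies $\alpha^2\sqrt n\to\infty$. This includes every fixed $\alpha>0$; the original statement omits the condition. When the capacity is at least the mean load minus $O(\sqrt n)$, the same identity and the ordinary central limit theorem give the exact term of order $n^{-1/2}$, which differs from the published one.**

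***Index Terms*—C-RAN, VBS pooling, blocking probability, flow balance.**

## I. Introduction

A cloud radio access network (C-RAN) runs the baseband processing of many cells on shared processors. The cells are seldom all busy at once, so the pool needs less computational resource than separate base stations would. In return, a session may be refused because the processors are full. Dimensioning a pool requires an estimate of this extra blocking.

Liu *et al.* studied a Markov model of this tradeoff, first for identical VBSs [1] and then for several classes [2]. The central result of [2], its Theorem 3, is a closed-form blocking probability for large pools. The proof treats radio and computational blocking separately and estimates each from a normal approximation of the total load. It replaces a point probability by a normal density, which requires a local limit theorem. It also replaces the normal tail by $e^{-\alpha^2/2}$, which is only an upper bound. We know of no later proof. The closest rigorous analysis we know is that of closed product-form networks by Fayolle and Lasgouttes [3], which rests on local limit theorems.

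Our proof avoids both the separation and the point probability. Its ingredients are classical. Reading blocking from carried traffic is the usual application of Little's formula to loss networks [4, Eq. (2)]. It has been used for simulation [5], and it has been combined with Gaussian limits in other asymptotic regimes [6], [7]. Replacing one coordinate by a sample average under a symmetric condition is the standard argument for Gibbs conditioning; see [8]. Our treatment of rare classes is a ratio limit argument in the spirit of Chung and Erdős [9].

We use these ideas to obtain three results, with class parameters fixed and class proportions convergent in all limits.

- We bound the extra blocking in any finite pool whose capacity exceeds its mean load, using flow balance and the Cauchy–Schwarz inequality. When the class proportions are constant, this already proves the approximation of [2] throughout its range of validity.
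- We prove the approximation for arbitrary limiting proportions, including zero. Its absolute error vanishes if and only if $\alpha^2\sqrt n\to\infty$, so the statement in [2] is false without this condition.
- We find the exact term of order $n^{-1/2}$ when the standardized spare capacity is bounded below, without a local limit theorem. It shows that the formula of [2] is not an expansion to that order.

Section II sets up the model, and Section III gives the results on blocking. Section IV draws the consequence for dimensioning, Section V treats two traffic types, and Section VI concludes. The two limit theorems are proved in the appendices. No result of [2] is assumed.

## II. Model Formulation

### A. Sessions and State Transitions

The pool has $V$ classes. Class $v$ contains $M_v$ VBSs, and $n=\sum_v M_v$ is the pool size, written $|\boldsymbol M|$ in [2]. Statements about class $v$ presuppose $M_v\ge1$.

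Sessions reach each class-$v$ VBS as an independent Poisson stream of rate $\lambda_v>0$. A session is admitted if its VBS holds fewer than $K_v$ sessions and the pool holds fewer than $N$. Here $K_v$ and $N$ are positive integers. A class-$v$ VBS with $j$ sessions completes one at rate $f_v(j)$, where $f_v(0)=0$ and $f_v(j)>0$ for $1\le j\le K_v$.

### B. Stationary Distribution

Put $g_v=f_v/\lambda_v$, and let $p_v$ be the probability distribution on $\{0,\dots,K_v\}$ determined by

$$p_v(j)\,g_v(j)=p_v(j-1),\qquad 1\le j\le K_v. \tag{1}$$

Let $X_{v,m}$, $1\le m\le M_v$, be independent variables with laws $p_v$, means $\mu_v$ and variances $\sigma_v^2$. They describe the pool without the computational constraint. Define

$$S=\sum_{v,m}X_{v,m},\qquad A=\{S\le N\},\qquad s^2=\operatorname{Var}S,\qquad z=\frac{N-\mathrm ES}{s}.$$

By (1), the weights $\prod_{v,m}p_v(u_{v,m})$ satisfy detailed balance across every permitted transition. The chain is finite and irreducible. Hence the stationary occupancy vector $(U_{v,m})$ has the law of $(X_{v,m})$ conditioned on $A$.

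Poisson arrivals see the stationary distribution [10]. The class-$v$ blocking probability $P_v^{\mathrm b}$ is therefore the probability that $U_{v,1}=K_v$ or $\sum_{w,m}U_{w,m}=N$. Without the computational constraint it equals

$$b_v=p_v(K_v),$$

which is written $\tilde P_v^{\mathrm{br}}$ in [2].

## III. Blocking Probability

### A. Evaluation by Flow Balance

In equilibrium a VBS admits sessions as fast as it completes them. Formally, sum the detailed balance equations over all transitions that add a session to VBS $(v,1)$. With and without the computational constraint, this gives

$$1-P_v^{\mathrm b}=\mathrm E\,g_v(U_{v,1}),\qquad 1-b_v=\mathrm E\,g_v(X_{v,1}). \tag{2}$$

Both causes of blocking are included in (2).

The event $A$ is invariant under permutations of the class-$v$ VBSs. Thus, for any function $h$,

$$\mathrm E\,h(U_{v,1})-\mathrm E\,h(X_{v,1})=\mathrm E[Y\mid A],\qquad
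Y=\frac1{M_v}\sum_{m=1}^{M_v}\bigl(h(X_{v,m})-\mathrm E\,h(X_{v,m})\bigr). \tag{3}$$

The centered average $Y$ is small. It stays small under conditioning unless $A$ is very unlikely.

**Theorem 1 (Finite Pool Bound).** *Let $\kappa_v$ be the standard deviation of $g_v(X_{v,1})$. If $N>\mathrm ES$, then*

$$|P_v^{\mathrm b}-b_v|\le\frac{\kappa_v}{z\sqrt{M_v}}.$$

*Proof.* Take $h=g_v$. By (2), (3) and the Cauchy–Schwarz inequality,

$$|P_v^{\mathrm b}-b_v|=\frac{|\operatorname{Cov}(Y,\mathbf 1_A)|}{\Pr A}\le\frac{\kappa_v}{\sqrt{M_v}}\sqrt{\frac{1-\Pr A}{\Pr A}}.$$

The one-sided Chebyshev inequality gives $1-\Pr A\le 1/(1+z^2)$, so the last square root is at most $1/z$. ∎

### B. Large Pool Approximation

In all limits below, $n\to\infty$ and $M_w/n\to\beta_w$ for each $w$, while $V$, $\lambda_w$, $f_w$ and $K_w$ are fixed. Following [2], put

$$\mu=\sum_w\beta_w\mu_w,\qquad \sigma^2=\sum_w\sigma_w^2,\qquad \alpha=\frac{N-n\mu}{\sigma\sqrt n},\qquad
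\Delta=\frac1{\sqrt{2\pi n\sigma^2}}\,\frac1{e^{\alpha^2/2}-1}.$$

Theorem 3 of [2] asserts that $\lim P_v^{\mathrm b}=\Delta+b_v$ for $N>n\mu$. The right side depends on $n$, so we read this as saying that $P_v^{\mathrm b}-(\Delta+b_v)\to0$. Corollary 1 below disproves the stronger reading $P_v^{\mathrm b}-b_v\sim\Delta$.

**Theorem 2 (Large Pool Blocking Probability).** *If $N\ge n\mu-o(n)$, then $P_v^{\mathrm b}\to b_v$ for every class $v$. Consequently, for $N>n\mu$, the approximation*

$$P_v^{\mathrm b}=\frac1{\sqrt{2\pi n\sigma^2}}\,\frac1{e^{\alpha^2/2}-1}+b_v+o(1) \tag{4}$$

*holds if and only if $\alpha^2\sqrt n\to\infty$. In particular, it holds whenever $\alpha$ is bounded away from zero.*

*Proof.* This is proved in Appendix A.

**Remark 1.** Suppose that $M_w=\beta_wn$ for all $w$, an identification that [2] makes in its proofs. Then Theorem 1 alone yields (4). Indeed $\mathrm ES=n\mu$ and $s\le\sigma\sqrt n$, so $z\ge\alpha$ when $N>n\mu$. Using $e^x-1\ge x$ to bound $\Delta$, we get

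$$|P_v^{\mathrm b}-\Delta-b_v|\le\frac{\kappa_v}{\alpha\sqrt{\beta_vn}}+\frac1{\sigma\alpha^2\sqrt n}.$$

Both terms vanish when $\alpha^2\sqrt n\to\infty$. Appendix A also covers proportions that converge slowly or tend to zero.

**Remark 2.** The restriction on $\alpha$ comes from the formula itself. The choice $N=\lfloor n\mu\rfloor+1$ satisfies $N>n\mu$ but makes $\Delta\to\infty$.

### C. The Exact Correction Term

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\sigma^2=\sum_w\beta_w\sigma_w^2$, so that $s^2/n\to\bar\sigma^2>0$.

**Theorem 3 (First-Order Correction).** *If $z$ is bounded below, then for every class $v$,*

$$P_v^{\mathrm b}=b_v+c_v\,\frac{\phi(z)}{s\,\Phi(z)}+o(n^{-1/2}),\qquad c_v=1-b_v(K_v+1-\mu_v). \tag{5}$$

*Proof.* This is proved in Appendix B.

**Remark 3.** The ratio $\phi/\Phi$ is familiar from the Erlang loss formula [11]. The factor $c_v<1$ records the interaction between the two constraints. Radio and computational blocking thus remain coupled at order $n^{-1/2}$.

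**Corollary 1 (Comparison with the Published Term).** *Suppose that $\mathrm ES=n\mu+o(\sqrt n)$ and $\alpha\to\alpha_0\in(0,\infty)$. Put $\rho=\sigma/\bar\sigma\ge1$ and $z_0=\rho\alpha_0$. Then*

$$\frac{P_v^{\mathrm b}-b_v}{\Delta}\longrightarrow c_v\,\frac{\rho\,(e^{\alpha_0^2/2}-1)}{e^{z_0^2/2}\,\Phi(z_0)}<1. \tag{6}$$

*Proof.* We have $z\to z_0$, so (5) gives the limit. For $y\ge0$ we have $\rho(e^y-1)\le e^{\rho^2y}-1$. The positive fraction multiplying $c_v$ is therefore at most $(1-e^{-z_0^2/2})/\Phi(z_0)$. This is less than $1$ because $1-\Phi(z_0)<e^{-z_0^2/2}$. Finally, $c_v<1$. ∎

## IV. Statistical Multiplexing Gain

The pooling gain is determined by the capacity needed to ensure $P_v^{\mathrm b}\le b_v+\delta$ for all $v$. In [2] this capacity is found by solving $\Delta=\delta$. For fixed $\delta$ and large $n$, the solution has $\alpha$ of order $n^{-1/4}$, which means spare capacity of order $n^{-3/4}$ per VBS.

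In that range $\alpha^2\sqrt n$ is bounded, and (4) fails. By Theorem 2, any fixed tolerance $\delta>0$ is eventually met with $N=\lfloor n\mu\rfloor$. The exponent $-3/4$ is therefore an effect of the pole of $\Delta$ at $\alpha=0$.

For a shrinking tolerance $\delta=d/\sqrt n$ with $d>0$, Theorem 3 gives a square-root rule. Fix a real $z_0$ and take $N=\lceil \mathrm ES+z_0s\rceil$. The target is met for all large $n$ if

$$\max_v c_v\,\frac{\phi(z_0)}{\Phi(z_0)}<d\,\bar\sigma,$$

and it is missed for all large $n$ if the reverse strict inequality holds.

## V. Example Scenarios

Appendix B shows that $c_v=\operatorname{Cov}(g_v(X_{v,1}),X_{v,1})$. This makes the constants easy to find for the two traffic types of [2]. Let $a_v$ denote the offered load of one VBS.

### A. Real-time Traffic

Here $g_v(j)=j/a_v$, so

$$\kappa_v=\sigma_v/a_v,\qquad c_v=\sigma_v^2/a_v.$$

For a single class with $a_1=20$ and $K_1=30$, as in [2, Fig. 3], we have $b_1\approx0.0085$ and $c_1\approx0.91$. The limit in (6) is about $0.42$ at $\alpha_0=1$ and $0.90$ at $\alpha_0=3$. In this example the published term is asymptotically conservative, and it is fairly accurate at the larger spare capacity.

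### B. Delay-tolerant Traffic

Here $g_v(j)=\mathbf 1_{\{j\ge1\}}/a_v$, so

$$\kappa_v=\frac{\sqrt{p_v(0)(1-p_v(0))}}{a_v},\qquad c_v=\frac{p_v(0)\,\mu_v}{a_v}.$$

## VI. Conclusion

Flow balance and symmetry express the blocking probability of a VBS pool through a conditioned sample average. Elementary concentration then proves the approximation of [2] with vanishing absolute error exactly when $\alpha^2\sqrt n\to\infty$. When the standardized spare capacity is bounded below, the central limit theorem for the same average gives the correct term of order $n^{-1/2}$.

## Appendix A: Proof of Theorem 2

Let $\pi_v$ be the law of $U_{v,1}$. By (2), the limit $P_v^{\mathrm b}\to b_v$ follows once $\pi_v(j)\to p_v(j)$ for each $j$.

We first bound $\Pr A$ from below. We have $\mathrm ES\le N+o(n)$, and every $\mu_w$ is positive. So we can set aside $o(n)$ VBSs such that the total $S'$ of the others satisfies $L:=\lceil\mathrm ES'\rceil\le N$. The VBSs set aside are all empty with probability $e^{-o(n)}$. Independently, $\Pr\{S'\le L\}\ge1/(L+1)$ by Markov's inequality. Since $L=O(n)$,

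$$\Pr A\ge e^{-o(n)}. \tag{7}$$

*Case 1: $\beta_v>0$.* In (3), let $h$ be the indicator of $j$. Then $Y$ is a centered binomial proportion, so $|Y|\le1$ and $\Pr\{|Y|>\varepsilon\}\le2e^{-2M_v\varepsilon^2}$ by Hoeffding's inequality [12]. For every $\varepsilon>0$, (3) and (7) give

$$|\pi_v(j)-p_v(j)|\le\varepsilon+\frac{2e^{-2M_v\varepsilon^2}}{\Pr A}=\varepsilon+o(1).$$

*Case 2: $\beta_v=0$.* Let $G(k)=\Pr\{S-X_{v,1}\le k\}$. By independence,

$$\pi_v(j)=\frac{p_v(j)\,G(N-j)}{\sum_l p_v(l)\,G(N-l)}. \tag{8}$$

Fix $i\ge0$. Form a second pool by changing VBS $(v,1)$ to a class $w$ with $\beta_w>0$ and lowering the capacity to $N-i$. This changes neither $G$ nor the limiting proportions. By (8) for the second pool, the law $\pi'$ of the changed VBS satisfies

$$\frac{G(N-i-1)}{G(N-i)}=\frac{\pi'(1)/p_w(1)}{\pi'(0)/p_w(0)}. \tag{9}$$

The right side tends to $1$ by Case 1. Multiplying over $0\le i<j$ gives $G(N-j)/G(N)\to1$, and (8) gives $\pi_v(j)\to p_v(j)$.

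Thus $P_v^{\mathrm b}\to b_v$. It follows that (4) holds exactly when $\Delta\to0$, that is, when $\sqrt n\,(e^{\alpha^2/2}-1)\to\infty$. This is equivalent to $\alpha^2\sqrt n\to\infty$, because $e^x-1\ge x$ always and $e^x-1\le2x$ on $[0,1]$. ∎

**Remark 4.** The argument also covers unlimited radio resource, which is mentioned in [2, Remark 4]. Allow $K_w=\infty$, provided that (1) defines a probability law with finite variance, and put $b_w=0$ for such a class. The proofs of (7), of Case 1 and of (9) are unchanged, and (9) applies to every $v$. Hence $G(N-j)/G(N)\to1$ for each $j$. These ratios are at most $1$, so bounded convergence gives

$$1-P_v^{\mathrm b}=\frac{\sum_{j<K_v}p_v(j)\,G(N-1-j)}{\sum_jp_v(j)\,G(N-j)}\longrightarrow1-b_v.$$

## Appendix B: Proof of Theorem 3

We use the Lindeberg central limit theorem in the following form [13, Secs. 27 and 29]. Consider sums of independent centered random vectors whose summands are uniformly bounded by $o(1)$. If the covariance matrices of the sums converge, then the sums converge in law to the centered normal vector with the limiting covariance.

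Put $\gamma=\phi(z)/(s\Phi(z))$. Since $z$ is bounded below, $\gamma=O(n^{-1/2})$. We claim that for every function $h$,

$$\mathrm E\,h(U_{v,1})-\mathrm E\,h(X_{v,1})=-c\,\gamma+o(n^{-1/2}),\qquad c=\operatorname{Cov}(h(X_{v,1}),X_{v,1}). \tag{10}$$

By linearity, this is equivalent to

$$\pi_v(j)/p_v(j)=1-(j-\mu_v)\gamma+o(n^{-1/2}),\qquad 0\le j\le K_v. \tag{11}$$

Every subsequence has a further subsequence along which $z$ converges in $(-\infty,\infty]$. We may therefore assume $z\to z_0$, with the conventions $\phi(\infty)=0$ and $\Phi(\infty)=1$.

*Case 1: $\beta_v>0$.* Take $Y$ from (3), and let $Z=(S-\mathrm ES)/s$, so that $A=\{Z\le z\}$. The vector $(sY,Z)$ is a sum of independent centered vectors of size $O(n^{-1/2})$. Moreover,

$$\operatorname{Var}(sY)\to\frac{\bar\sigma^2}{\beta_v}\operatorname{Var}h(X_{v,1}),\qquad \operatorname{Var}Z=1,\qquad \operatorname{Cov}(sY,Z)=c.$$

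It therefore converges in law to a centered normal vector $(W,Z_0)$, where $Z_0$ is standard and $\mathrm E[W\mid Z_0]=cZ_0$. Since $Z_0$ has no atoms and $sY$ has bounded second moments, we get $\Pr A\to\Phi(z_0)$ and

$$\mathrm E[sY\mathbf 1_A]\to\mathrm E[W\mathbf 1_{\{Z_0\le z_0\}}]=c\int_{-\infty}^{z_0}x\phi(x)\,dx=-c\,\phi(z_0).$$

Dividing by $s\Pr A$ and using (3) proves (10).

*Case 2: $\beta_v=0$.* Use the second pool of Appendix A. Its values of $N-\mathrm ES$ and $s^2$ differ from the original ones by $O(1)$. Its $z$ thus also tends to $z_0$, and its $\gamma$ differs by $o(n^{-1/2})$. Apply (11), known from Case 1, to the changed VBS. Then (9) becomes

$$\frac{G(N-i-1)}{G(N-i)}=1-\gamma+o(n^{-1/2}).$$

Hence $G(N-j)/G(N)=1-j\gamma+o(n^{-1/2})$. Substitution in (8) gives (11) for class $v$.

Finally, take $h=g_v$. By (1),

$$c=\sum_{j=1}^{K_v}p_v(j-1)(j-\mu_v)=\mathrm E[X_{v,1}+1-\mu_v]-b_v(K_v+1-\mu_v)=c_v.$$

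Equations (2) and (10) now give (5). ∎
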